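# Hidden Moves and the Need for Randomness in Perfect-Information Games Played Under Computational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Perfect play in a perfect-information game needs no randomness. Orton (2021) showed that a bounded player facing a strong opening book needs entropy logarithmic in the size of the book, and left open the case of arbitrary precomputed advice. We treat this case for polynomial-size players, in games of polynomial length with polynomial-time rules. If PSPACE ⊆ P/poly, randomness is never needed. Otherwise, almost all of it can be needed. There is an explicit win–lose game in which one player makes $n+o(n)$ binary moves and wins with overwhelming probability by tossing coins, yet every efficient behavioral strategy of entropy $H$ can be held to a winning probability of $H/n+o(1)$ for infinitely many $n$. This follows from a general construction that lets the better prepared player hide his moves in a perfect-information game, without cryptography. If PSPACE is hard for circuits at all lengths, the construction preserves exactly what the other player can guarantee, and short secret seeds can always replace fresh randomness if and only if one-way functions exist.

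## 1 Introduction

Backward induction gives each player of a finite perfect-information game an optimal deterministic strategy. A chess engine cannot carry out this induction, and its opponent can study it for months before a match. Should the engine still play the move it judges best? If it should randomize, is it enough to vary the opening?

Randomness as a resource has mostly been studied in games with simultaneous moves. Neyman and Okada [2000] and Gossner and Vieille [2002] determined what a player of bounded entropy can secure in a repeated game. Budinich and Fortnow [2011] and Hubáček et al. [2016] tied the possibility of saving randomness against efficient opponents to one-way functions. Cryptographic commitments make simultaneous moves possible in a sequential game [Blum, 1983], and Halpern et al. [2016] developed this into a theory of computational extensive-form games. That route assumes cryptography, which is not known to follow from the worst-case difficulty of solving games. Pass and Venkitasubramaniam [2020] related polynomial-round interactive puzzles to the hardness of PSPACE. Such a puzzle can be read as a game in which randomizing helps, since a deterministic challenger loses to one memorized line. This argument gives no reason to keep randomizing once a hard instance has been drawn.

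Orton [2021] approached the question through precomputation. In his model a player memorizes strong moves on a prefix-closed set of histories. To resist a sufficiently strong book, the other player needs entropy of the order of the logarithm of its size. For a book of polynomial size, this is a lower bound of order $\log n$. His paper ends by observing that a competitive algorithm must resist arbitrary non-uniform advice, predicts that randomness remains essential in that setting, and leaves the matter for future work.

We show that advice can do much more than a book. A player whose preparation lets him evaluate a function that his opponent cannot evaluate is able to *conceal a move* in full view. An engine that prevents this at every level of difficulty can be turned into an algorithm for PSPACE.

**Contributions:** All of our games have polynomial length and polynomial-time rules. An opponent may use polynomially more resources than the engine he attacks.

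1. We convert any game in which player 2 has hidden moves into a perfect-information game. With no complexity assumption, black-box access to an engine for player 1 yields either an opponent who does almost as well as if his moves were hidden, or a solver for quantified Boolean formulas (Theorem 1). If PSPACE is hard at all lengths, player 1 can efficiently guarantee the same payoffs in the two games (Theorem 2).
2. Randomization is necessary in some perfect-information game if and only if PSPACE ⊄ P/poly. In that case there is a game with at most $n+n^\delta$ binary moves for player 1 in which an efficient behavioral strategy that guarantees a win needs entropy $n-n^\delta-1$, for infinitely many $n$. For players without advice, PSPACE ≠ BPP plays the same role (Theorem 3). The bound carries over to positions of Generalized Geography.
3. Suppose that PSPACE is hard at all lengths and that engines may keep a secret seed. If one-way functions exist, $n^\delta$ random bits always suffice. If they do not, $n-n^\delta$ bits are too few in the game above (Theorem 4).

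The proofs use several known ideas. A hard function looks random to a weaker observer [Nisan and Wigderson, 1994]. Games that favor whichever player has more resources appear in Halpern et al. [2015]. Learning a hard function level by level from a successful adversary is due to Impagliazzo and Wigderson [2001], and was extended to PSPACE by Trevisan and Vadhan [2007]. Our rejection sampling resembles a zero-knowledge simulator [Goldreich et al., 1991]. To our knowledge, the simulation of hidden moves from worst-case hardness, and the nearly maximal entropy bound that it gives, are new.

## 2 Definitions

### 2.1 Background

Games have two players and no chance moves, and come in families indexed by $n$. Player 1 (she) receives a utility in $[0,1]$, and player 2 (he) receives one minus this amount. We write $u(A,B)$ for her expected utility under strategies $A,B$. Logarithms are to base 2.

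A **polynomial game** is a perfect-information game in which the players alternately write strings of prescribed lengths. The total length is polynomial in $n$. The move lengths and the utility, a dyadic rational, are computable in polynomial time. Player 1's moves are single bits, and she enters a longer string bit by bit while player 2 passes.

**Definition 1.** A **hidden-move game** $\Gamma$ has $n$ rounds. In round $t$, player 2 chooses a hidden symbol $b_t\in\{0,1\}^\rho$ and a public string $m_t$ of prescribed polynomial length, possibly zero. Here $R:=2^\rho$ is at most polynomial in $n$. Player 1 sees $m_t$, but no hidden symbol, and answers with a public bit $x_t$. The parameters and the dyadic utility $U(b,m,x)$ are computable in polynomial time.

### 2.2 Engines, Policies and Precomputation

We model precomputation by advice: a player may bring to the game any polynomial amount of data, however long it took to find.

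**Definition 2.** An **engine** is a function $E(s,h)$ that chooses a move from the visible history $h$ and a seed $s$. The seed is a uniformly random string, drawn before the game and kept secret. An engine is **efficient** if it is computed by polynomial-size circuits, and **uniform** if it is computed by a polynomial-time algorithm.

A **policy** is an engine that uses a separate block of its seed for each move. The **entropy** $H(\sigma)$ of a policy $\sigma$ for player 1 is the largest Shannon entropy of the play, over all pure strategies of player 2.

An engine for player 1 **guarantees** $v=v(n)\in[0,1]$ if, for every efficient opponent and every constant $c$, it obtains at least $v(n)-n^{-c}$ for all sufficiently large $n$.

Policies are behavioral strategies, as in Orton [2021]. They see the entire history, but carry no secret from one move to the next.

We say that **PSPACE is hard at all lengths** if, for every $c$ and all sufficiently large $k$, no circuit of size $k^c$ decides all quantified Boolean formulas of length at most $k$. The assumption PSPACE ⊄ P/poly asks for this only for infinitely many $k$. A **one-way function** is a family of polynomial-size circuits that polynomial-size circuits can invert, on the image of a random input, with only negligible probability.

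### 2.3 Examples

**Example 1 (Matching pennies).** Take $\rho=1$. Let $U=1$ if $x_1\ne b_1$, and $U=0$ otherwise. Player 1 can secure $1/2$ and no more.

**Example 2 (The betting game).** Fix a rational $\delta\in(0,1)$, and let $R$ be the least power of two that is at least $6n$. There are no public strings. The hidden symbol $b_t$ encodes a forecast
$$p_t(1)\in\{(i+\tfrac12)/R:0\le i<R\},\qquad p_t(0)=1-p_t(1).$$
Player 2 starts with capital 1 and bets at fair odds according to his forecasts [Kelly, 1956]. He ends with
$$K=\prod_{t=1}^n 2p_t(x_t).$$
He wins if $K\ge 2^{\lfloor n^\delta\rfloor-1}$, and otherwise player 1 wins. If she tosses fair coins, then $\mathbb E K=1$ whatever he does, so he wins with probability at most $2^{1-\lfloor n^\delta\rfloor}$.

## 3 When Can Precomputation Hide a Move?

Suppose player 2 can evaluate a function $f$ and player 1 cannot. Then a point $z$ written on the board acts as a sealed envelope containing $f(z)$. There are three obstacles to using this idea.

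First, the rules must be cheap to apply, so the referee cannot evaluate $f$ either. We have player 2 prove the contents of his envelopes at the end of the game. Second, one game must work against engines of every polynomial size. We let player 2 choose $f$ from a ladder of functions, each only slightly harder than the last. Third, a predictable engine might use the envelopes themselves as a source of randomness. We return to this point after giving the construction.

The ladder is a version of the one in Trevisan and Vadhan [2007], which comes from the proof that IP = PSPACE [Lund et al., 1992; Shamir, 1992].

**Lemma 1.** *For every $k$ there are a field $\mathbb F=\mathrm{GF}(2^w)$ with $2k\le w\le 6k$, integers $\ell,d,J\le\mathrm{poly}(k)$, and polynomials $f_0,\dots,f_J:\mathbb F^\ell\to\mathbb F$ of total degree at most $d$, such that:*

1. *For each $j\ge1$ there are maps $\alpha_j,\beta_j:\mathbb F^\ell\to\mathbb F^\ell$ and an operation $\circ_j\in\{+,\times\}$ with*
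$$f_j(z)=f_{j-1}(\alpha_j(z))\circ_j f_{j-1}(\beta_j(z)).$$
2. *Each quantified Boolean formula $\psi$ of length at most $k$ has a point $z_\psi$ at which $f_J(z_\psi)$ is its truth value.*
3. *The field, $f_0$, $\alpha_j$, $\beta_j$, $\circ_j$ and $z_\psi$ are computable in time $\mathrm{poly}(k)$.*

Fix a hidden-move game $\Gamma$ and a rational $\delta\in(0,1)$. Set $k=\lfloor n^{\delta'}\rfloor$, where the rational $\delta'>0$ is small enough that $(\ell+J+1)w\le n^\delta$ for large $n$. From now on $n$ is sufficiently large. Identify $\mathbb F$ with $\{0,1\}^w$, and fix distinct elements $e_0,\dots,e_n\in\mathbb F$.

An **envelope** is a tuple $a=(z,y_1,\dots,y_\rho)$ with $z\in\mathbb F^\ell$ and $y_i\in\{0,1\}^w$. Its contents at level $j$ are
$$\mathrm{open}_j(a)=\big(\langle y_1,f_j(z)\rangle,\dots,\langle y_\rho,f_j(z)\rangle\big),$$
with inner products taken modulo 2.

**Definition 3.** The **open version** $G$ of $\Gamma$ is the following polynomial game.

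1. *Opening.* Player 2 names a level $j\in\{1,\dots,J\}$.
2. *Middlegame.* For $t=1,\dots,n$, player 2 plays an envelope $a_t=(z_t,y_{t,1},\dots,y_{t,\rho})$ and a string $m_t$. Player 1 answers with a bit $x_t$.
3. *Endgame.*
   - Player 1 chooses $z_0\in\mathbb F^\ell$. Let $\Lambda:\mathbb F\to\mathbb F^\ell$ be the curve of degree at most $n$ with $\Lambda(e_t)=z_t$ for $0\le t\le n$.
   - Player 2 plays a univariate polynomial $q$ of degree at most $dn$. This declares the symbols $\hat b_t=(\langle y_{t,i},q(e_t)\rangle)_{i\le\rho}$.
   - Player 1 chooses $r\in\mathbb F$. The current claim is "$f_j(\Lambda(r))=q(r)$".
   - While the claim is "$f_i(z)=\nu$" with $i\ge1$, player 2 plays a polynomial $q'$ of degree at most $d$, and the referee checks that $q'(0)\circ_i q'(1)=\nu$. Player 1 chooses a new $r\in\mathbb F$, and the claim becomes
   $$f_{i-1}\big((1-r)\alpha_i(z)+r\beta_i(z)\big)=q'(r).$$
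   - The referee checks the final claim, about $f_0$, directly.

The utility is 1 if a check fails or player 2 makes a malformed move. Otherwise it is $U(\hat b,m,x)$. The endgame is padded with ignored moves so that its length does not depend on $j$.

Player 1 makes at most $n+n^\delta$ moves in $G$. The endgame is a standard interactive proof.

**Lemma 2.** *With oracles for $f_0,\dots,f_j$, player 2 can in polynomial time declare $\hat b_t=\mathrm{open}_j(a_t)$ for all $t$ and pass every check, whatever player 1 does. If player 1 plays the endgame uniformly at random, then against any opponent the probability that $q\ne f_j\circ\Lambda$ and every check passes is at most $2^{-k}$.*

We compare $G$ with an imaginary game in which the hiding is perfect and the envelopes give player 1 no private randomness.

**Definition 4.** Let $E$ be an engine for player 1 in $G$. In the **shadow game** at level $j$, both players are told $j$. In round $t$ a uniformly random envelope $a_t$ is drawn and shown to player 2, who then chooses $b_t$ and $m_t$ freely. The engine receives $(a_t,m_t)$ and answers $x_t$. There is no endgame, and the utility is $U(b,m,x)$. We write $u_j^*(E,\Phi)$ for its expectation when player 2 uses the engine $\Phi$.

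Player 2 can imitate $\Phi$ in the real game. He draws envelopes until he finds one whose contents equal the symbol that $\Phi$ would choose *after seeing that envelope*. This removes the third obstacle, since $\Phi$ can take the engine's reaction to the envelope into account.

If the imitation performs noticeably worse than $\Phi$, then the behavior of $E$ and $\Phi$ is correlated with $f_j$, and we can extract a circuit for $f_j$ from them. This circuit lets player 2 evaluate $f_{j+1}$ and try again one level higher. His preparation ends when he finds a level at which the imitation works, or when he reaches the top.

**Theorem 1.** *Fix $\Gamma$, $\delta$ and a constant $c\ge1$. There are probabilistic oracle algorithms* Prepare *and* Play *such that the following holds for all sufficiently large $n$. Let $E$ be any engine for player 1 in $G$, and let $\Phi$ be any opponent in the shadow game. With probability at least $1-2^{-n}$, $\mathrm{Prepare}^{E,\Phi}$ returns one of the following, and says which:*

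1. *A level $j$ and data $D$ such that*
$$u\big(E,\mathrm{Play}^{E,\Phi}(j,D)\big)\le u_j^*(E,\Phi)+n^{-c}.$$
2. *A circuit with $E$- and $\Phi$-gates that decides every quantified Boolean formula of length at most $k$.*

*Both algorithms run in time polynomial in $n$, counting an oracle call, or the drawing or copying of a seed, as one step. The polynomial does not depend on $E$ or $\Phi$. Neither algorithm sees the seed that $E$ uses in the actual game.*

There is also a translation in the other direction. Given an engine $A$ for $\Gamma$, let $A^+$ ignore the level and the envelopes, follow $A$ in the middlegame, and toss coins in the endgame. The point $z_0$ forces a successful opponent to evaluate $f_j$ at a random place. He therefore knows what his own envelopes contain, and could have made the same moves in $\Gamma$.

**Theorem 2.** *Let $G$ be the open version of a hidden-move game $\Gamma$.*

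1. *If an efficient engine $A$ guarantees $v$ in $\Gamma$, then $A^+$ guarantees $v$ in $G$. If $A$ obtains at least $v$ against all opponents, efficient or not, then $A^+$ obtains at least $v-2^{-k}$ against all opponents.*
2. *Suppose PSPACE is hard at all lengths. If an efficient engine $E$ guarantees $v$ in $G$, then there are levels $j(n)$ at which it guarantees $v$ in the shadow game. In particular, $E$ fed with $j(n)$ and random envelopes guarantees $v$ in $\Gamma$.*

For example, a perfect player 1 always wins the open version of matching pennies, since she can read the envelope and refute any false claim. If PSPACE is hard at all lengths, an efficient player 1 can guarantee $1/2$ and no larger constant.

The theorem concerns the guarantees of player 1 only. If both players could guarantee $1/2$ in this example, we would have a weak coin-flipping protocol, and such protocols imply one-way functions [Berman et al., 2018].

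## 4 How Much Randomness Is Needed?

Let $G^{\mathrm{bet}}$ be the open version of the betting game, with the same $\delta$ in both constructions. In its shadow game, a bettor who knows the distribution of the next move can convert every missing bit of entropy into capital. It is enough that he can sample from that distribution.

**Lemma 3.** *Fix an engine and a level $j$ in the shadow betting game. Let $\sigma_t$ be the conditional distribution of $x_t$ given $a_1,\dots,a_t,x_1,\dots,x_{t-1}$, and let*
$$I=-\sum_{t=1}^n\log\sigma_t(x_t).$$
*There is a polynomial-time bettor who, given $nR^2$ independent samples from $\sigma_t$ in each round, loses with probability at most $\Pr[I>n-n^\delta]+2^{-n}$.*

Against a policy, the samples are obtained by running the policy. Theorem 1 then gives the following dichotomy.

**Theorem 3.** *Fix a rational $\delta\in(0,1)$. The game $G^{\mathrm{bet}}$ is a win–lose polynomial game in which player 1 makes at most $n+n^\delta$ binary moves.*

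1. *The uniformly random policy wins $G^{\mathrm{bet}}$ with probability $1-2^{-n^{\Omega(1)}}$ against every opponent, efficient or not.*
2. *Suppose PSPACE ⊄ P/poly. For every efficient policy $\sigma$ in $G^{\mathrm{bet}}$ and every $c\ge1$, there is an efficient opponent $B$ such that*
$$u(\sigma,B)\le\frac{H(\sigma)}{n-n^\delta}+n^{-c}\tag{1}$$
*for infinitely many $n$. If PSPACE is hard at all lengths, (1) holds for all sufficiently large $n$.*
3. *Suppose PSPACE ≠ BPP. For every uniform policy $\sigma$ in $G^{\mathrm{bet}}$ and every $c\ge1$, a uniform opponent achieves (1) for infinitely many $n$.*
4. *If PSPACE ⊆ P/poly, both players of every polynomial game have efficient deterministic minimax policies. If PSPACE = BPP, player 1 has a uniform policy of entropy $2^{-\Omega(n)}$ that secures the minimax value up to $2^{-\Omega(n)}$.*

By part 1 and backward induction, player 1 has a deterministic winning strategy in $G^{\mathrm{bet}}$. Under the assumption of part 2, however, an efficient policy that guarantees 1 has entropy at least $n-n^\delta-1$ infinitely often. No policy has entropy above $n+n^\delta$.

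The whole trade-off in (1) is tight up to $o(1)$. Given $h\le n$, player 1 can use her first $\lceil\log n\rceil$ moves as a lottery that succeeds with probability $h/n+O(1/n)$. She continues at random if it succeeds, and plays zeros otherwise. This policy has entropy at most $h+o(n)$, and by part 1 it wins with probability at least $h/n-o(1)$ against every opponent.

The same phenomenon occurs in a standard game. In Generalized Geography, the players alternately move a token along the edges of a directed graph to an unvisited vertex, and a player who cannot move loses.

**Corollary 1.** *There is a polynomial-time constructible sequence of Generalized Geography positions in which some polynomial-time policy for player 1 wins with probability $1-2^{-n^{\Omega(1)}}$ against every opponent, and for which parts 2 and 3 of Theorem 3 hold under their stated assumptions.*

**Time per move.** Our opponent spends more time in total than the policy he attacks. For fixed $c$, though, he runs it only a fixed polynomial number of times, whatever its running time or memory. If enough forced passes are inserted before each of his moves, he can keep his work in memory and run the policy at most once per move.

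### 4.1 Secret Seeds

An engine that keeps a secret can replace its coins by the output of a pseudorandom generator. The next theorem says that, when PSPACE is hard at all lengths, saving even a small fraction of the coins requires cryptography. Its counterparts for simultaneous moves are due to Budinich and Fortnow [2011] and Hubáček et al. [2016]. Their impossibility results cannot be transferred by cryptographic commitments, because they concern the case in which one-way functions do not exist.

**Theorem 4.** *Suppose PSPACE is hard at all lengths. The following are equivalent.*

1. *One-way functions exist.*
2. *For every polynomial game and every $\delta>0$, whatever an efficient engine guarantees is also guaranteed by an efficient engine with at most $n^\delta$ seed bits.*
3. *For some rational $\delta\in(0,1)$ and some $c\ge1$, an efficient engine with at most $n-n^\delta$ seed bits guarantees $n^{-c}$ in the game $G^{\mathrm{bet}}$ with parameter $\delta$.*

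## 5 Conclusion

For polynomial-size players, some perfect-information game requires randomization exactly when PSPACE ⊄ P/poly. In that case the requirement can extend to almost every move. The reason is that the better prepared player can make moves whose meaning his opponent cannot compute.

Our games are constructed for this purpose, and the results say nothing about the starting position of chess. Our opponent also runs a copy of the engine during play. It remains open how much entropy is needed against an opponent who has a very large table but no more total playing time than the engine. It would also be interesting to identify the assumption under which randomization is necessary in games with a bounded number of alternations.

## A Technical Appendix

We use four published results. The last two are stated in their versions for circuits.

**Fact 1** [Goldreich and Levin, 1989]. Let $P$ be a randomized map from $\{0,1\}^w$ to $\{\pm1\}$, and suppose $\mathbb E[P(y)(-1)^{\langle y,\nu\rangle}]\ge\gamma$ for uniform $y$. Given $w$, $\gamma$ and oracle access to $P$, a probabilistic algorithm outputs $\nu$ with probability at least $1/\mathrm{poly}(w/\gamma)$, in time $\mathrm{poly}(w/\gamma)$.

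**Fact 2** [Sudan et al., 2001]. There is an absolute constant $c_0$ with the following property. Suppose $g:\mathbb F^\ell\to\mathbb F$ agrees with a polynomial $f$ of total degree at most $d$ on at least a fraction $\gamma>c_0\sqrt{d/|\mathbb F|}$ of points. A probabilistic algorithm with oracle $g$ outputs a list of randomized oracle machines such that, with constant probability, one of them, given $g$, computes $f$ at every point with probability at least $2/3$. The algorithm and the machines run in time $\mathrm{poly}(\ell,d,1/\gamma,\log|\mathbb F|)$.

**Fact 3** [Håstad et al., 1999]. If one-way functions exist, then for every $\delta>0$ and every polynomial $L$, there is an efficient generator that maps $\lfloor n^\delta\rfloor$ random bits to $L(n)$ bits which polynomial-size circuits distinguish from uniform with only negligible advantage.

**Fact 4** [Impagliazzo and Luby, 1989]. If one-way functions do not exist, then for every efficient family $g_n$ and every inverse polynomial $\zeta(n)$, there is an efficient randomized inverter $\mathrm{Inv}$ with the following property. For infinitely many $n$ and uniform $\omega$, the pairs $(\omega,g_n(\omega))$ and $(\mathrm{Inv}(g_n(\omega)),g_n(\omega))$ are within total variation distance $\zeta(n)$.

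Since $|\mathbb F|\ge2^{2k}$ and $k=n^{\Omega(1)}$, the condition in Fact 2 holds for any fixed inverse polynomial $\gamma(n)$ once $n$ is large.

**Proof of Lemma 1.**

Let $w$ be the least number of the form $2\cdot3^i$ that is at least $2k$. The polynomial $T^w+T^{w/2}+1$ is irreducible over $\mathrm{GF}(2)$, which gives an explicit field.

Fix a one-tape polynomial-space machine that decides quantified Boolean formulas. Assume that it has a unique accepting configuration and that halting configurations stay unchanged. For inputs of length at most $k$, encode configurations cell by cell in $\lambda=\mathrm{poly}(k)$ bits. Extend the local transition rule arbitrarily to invalid windows. This gives a map $\mathrm{next}:\{0,1\}^\lambda\to\{0,1\}^\lambda$ whose $h$-th bit is a polynomial $N_h$ of constant degree in constantly many variables. Define
$$P_0(X,Y)=\prod_{h=1}^\lambda\big(1+Y_h+N_h(X)\big),\qquad P_{i+1}(X,Y)=\sum_{Z\in\{0,1\}^\lambda}P_i(X,Z)P_i(Z,Y).$$

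By induction, on Boolean inputs $P_i(X,Y)$ is the indicator of $Y=\mathrm{next}^{2^i}(X)$. Also by induction, the total degree of $P_i$ in $X$ and its total degree in $Y$ are each at most some $d_0=O(\lambda)$ that does not depend on $i$. The machine halts within $2^\lambda$ steps. Hence $P_\lambda$, evaluated at the initial and accepting configurations, is the truth value of the input.

Take $\ell=3\lambda$ and $f_0(X,Y,Z)=P_0(X,Y)$. When $f_{j-1}(X,Y,Z)=P_i(X,Y)$, first take the product step
$$f_j(X,Y,Z)=f_{j-1}(X,Z,0)\,f_{j-1}(Z,Y,0).$$
Then take $\lambda$ sum steps. The $h$-th of them adds the values of the preceding polynomial at $Z_h=0$ and $Z_h=1$. The result is $P_{i+1}(X,Y)$. After $J=\lambda(\lambda+1)$ steps we reach $P_\lambda$, and all degrees are at most $d=4d_0$. ∎

**Proof of Lemma 2.**

For the first statement, player 2 plays $f_j\circ\Lambda$, and then the true restriction of each $f_{i-1}$ to the required line. He finds these by interpolation. Every claim is true and every check passes.

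For the second, suppose $q\ne f_j\circ\Lambda$. Both polynomials have degree at most $dn$, so the first claim is false except with probability $dn/|\mathbb F|$. If a claim about $f_i$ is false and $q'$ passes its check, then $q'$ differs from the true restriction of $f_{i-1}$ at 0 or at 1. The next claim is then false except with probability $d/|\mathbb F|$. A false claim about $f_0$ is always detected. The total error is at most $d(n+J)2^{-2k}\le2^{-k}$. ∎

**Proof of Theorem 1.**

Let $\epsilon=n^{-c}$ and $M=\lceil2R\ln(2n/\epsilon)\rceil$. For each level $j$, define an opponent $B_j$ who has oracles for $\Phi$ and for $f_0,\dots,f_j$.

He names $j$ and draws a seed for $\Phi$. In each round he draws up to $M$ independent uniform envelopes. For each envelope $a$, he computes the answer $(b,m)$ of $\Phi$ to the current history followed by $a$. He plays the first pair $(a,m)$ for which $\mathrm{open}_j(a)=b$. If there is none, he *gives up* and plays arbitrarily from then on. If he never gives up, he plays the endgame as in Lemma 2.

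Call $j$ **good** if $u(E,B_j)\le u_j^*(E,\Phi)+\epsilon$. We need the following lemma, in which time is counted as in the theorem.

**Lemma 4.** *There is a polynomial-time algorithm* Learn, *with oracles $E$, $\Phi$ and $f_j$, that returns either nothing or a circuit whose only oracle gates are for $E$ and $\Phi$. The probability that it returns a circuit which does not compute $f_j$ is at most $2^{-2n}$. If $j$ is not good, the probability that it returns nothing is at most $2^{-2n}$.*

> **Algorithm 1: Prepare**
>
> 1. Let $C_0$ be a circuit for $f_0$.
> 2. For $j=1,\dots,J$:
>    - Run Learn at level $j$. Answer each query to $f_j$ with two evaluations of $C_{j-1}$, using Lemma 1.
>    - If Learn returns nothing, return $j$ and $D=(C_0,\dots,C_{j-1})$.
>    - Otherwise let $C_j$ be the returned circuit.
> 3. Return the circuit $\psi\mapsto C_J(z_\psi)$.

The algorithm $\mathrm{Play}(j,D)$ runs $B_j$. It evaluates $f_0,\dots,f_{j-1}$ with the circuits in $D$, and $f_j$ with the recurrence.

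The circuit $C_j$ has no $f_j$-gates, so it contains no copy of $C_{j-1}$. One polynomial therefore bounds the sizes of all the circuits, and both algorithms run in polynomial time.

Apply Lemma 4 at each level, conditioned on the earlier circuits being correct. Except with probability $2J\cdot2^{-2n}\le2^{-n}$, every returned circuit is correct, and Learn returns nothing only at a good level. If Prepare stops inside the loop, then Play is exactly $B_j$ for a good $j$, which is outcome 1. Otherwise $C_J$ computes $f_J$, which gives outcome 2. ∎

**Proof of Lemma 4.**

In the first two steps, suppose that $j$ is not good.

*Step 1: finding a correlation.* For $0\le t\le n$, let experiment $t$ be the shadow game with its first $t$ envelopes chosen as $B_j$ chooses them, and the rest uniform. Its score is 0 if player 2 gives up, and $1-U(b,m,x)$ otherwise. Here $b$ and $m$ are always the answers of $\Phi$. Let $V_t$ be the expected score. Then
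$$V_0=1-u_j^*(E,\Phi),\qquad V_n\le1-u(E,B_j),$$
so $V_0-V_n>\epsilon$.

A *context* $\kappa$ for round $t$ consists of the seeds of $E$ and $\Phi$ and all envelopes other than $a_t$. If player 2 gives up before round $t$, we call the context void. The context has the same distribution in experiments $t-1$ and $t$, because the later envelopes are independent and uniform in both. It can be sampled with the three oracles.

Fix a context that is not void. Let $b_\kappa(a)$ be the symbol that $\Phi$ chooses in round $t$ when $a_t=a$, and let $S_\kappa(a)\in[0,1]$ be the resulting value of $1-U$. Given $\kappa$, both functions are computable using only $E$ and $\Phi$. Put
$$\mathcal A=\{a:\mathrm{open}_j(a)=b_\kappa(a)\},\qquad \pi=\Pr_a[a\in\mathcal A].$$
Conditioned on $\kappa$, experiment $t-1$ has expected score $\mathbb E_aS_\kappa(a)$. If $\pi>0$, experiment $t$ has expected score
$$\big(1-(1-\pi)^M\big)\,\mathbb E[S_\kappa\mid\mathcal A].$$

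For $\xi\in\{0,1\}^\rho$, write $\chi_\xi(b)=(-1)^{\langle\xi,b\rangle}$. Define
$$\eta_\kappa=\max_{\xi\ne0,\ \varphi\in\{1,S_\kappa\}}\Big|\mathbb E_a\big[\varphi(a)\,\chi_\xi(b_\kappa(a))\,\chi_\xi(\mathrm{open}_j(a))\big]\Big|,$$
and set $\eta_\kappa=0$ for a void context. Since
$$R\cdot\mathbf 1_{\mathcal A}(a)=\sum_\xi\chi_\xi(b_\kappa(a))\,\chi_\xi(\mathrm{open}_j(a)),$$
we have
$$|R\pi-1|\le R\eta_\kappa,\qquad \big|R\,\mathbb E[S_\kappa\mathbf 1_{\mathcal A}]-\mathbb ES_\kappa\big|\le R\eta_\kappa.$$

If $R\eta_\kappa\le1/2$, then $\pi\ge1/(2R)$, and so $(1-\pi)^M\le\epsilon/(2n)$. Moreover,
$$\big|\mathbb E[S_\kappa\mid\mathcal A]-\mathbb ES_\kappa\big|\le|1-R\pi|+\big|R\pi\,\mathbb E[S_\kappa\mid\mathcal A]-\mathbb ES_\kappa\big|\le2R\eta_\kappa.$$
The conditional score therefore drops by at most $2R\eta_\kappa+\epsilon/(2n)$. This bound is trivial when $R\eta_\kappa>1/2$, and also for a void context, where both scores are 0.

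Summing over the rounds gives $\epsilon<2Rn\,\mathbb E\eta_\kappa+\epsilon/2$, where the expectation is over a uniform round and its context. Set $\gamma=\epsilon/(8Rn)$. Then $\mathbb E\eta_\kappa>2\gamma$, and since $\eta_\kappa\le1$,
$$\Pr[\eta_\kappa\ge\gamma]\ge\gamma.$$

*Step 2: decoding.* A *trial* samples a round and a context, and guesses $\xi\ne0$, $\varphi\in\{1,S_\kappa\}$ and a sign. A void context ends the trial. Otherwise these choices define a randomized predictor $P(z,y)$ as follows. Draw $y_1,\dots,y_\rho$ uniformly subject to $\bigoplus_{i:\xi_i=1}y_i=y$, and put $a=(z,y_1,\dots,y_\rho)$. Output an element of $\{\pm1\}$ whose mean is the guessed sign times $\varphi(a)\chi_\xi(b_\kappa(a))$.

If $(z,y)$ is uniform, then so is $a$, and $\chi_\xi(\mathrm{open}_j(a))=(-1)^{\langle y,f_j(z)\rangle}$. Hence, with probability at least $\gamma/(4R)$, the trial produces a predictor with
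$$\mathbb E\big[P(z,y)(-1)^{\langle y,f_j(z)\rangle}\big]\ge\gamma.$$
With $\kappa$ hard-wired, this predictor calls only $E$ and $\Phi$.

For at least a $\gamma/2$ fraction of points $z$, the correlation over $y$ is at least $\gamma/2$. Fact 1 thus gives a randomized circuit that outputs $f_j(z)$, for uniform $z$, with some inverse polynomial probability $\gamma'$. Fix its coins at random. With probability at least $\gamma'/2$, the resulting function agrees with $f_j$ on at least a $\gamma'/2$ fraction of points.

Apply Fact 2 to this function. For each machine on the list, take the plurality of $O(\ell w)$ runs and fix the coins at random, obtaining a *candidate* circuit. By a union bound over the $2^{\ell w}$ inputs, a correct machine gives an everywhere correct candidate with probability at least $1/2$.

One trial therefore produces an everywhere correct candidate with inverse polynomial probability. Learn runs polynomially many trials, enough that all of them fail with probability at most $2^{-2n}$.

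*Step 3: testing.* This step does not depend on whether $j$ is good. Learn compares each candidate with $f_j$ on polynomially many fresh random points, and selects the first that makes no error. If none passes, it returns nothing. An everywhere correct candidate always passes. With enough test points, except with probability $2^{-2n-1}$, no candidate passes that is wrong on more than a $1/(10(d+1))$ fraction of inputs.

Finally, Learn applies the usual self-correction [Beaver and Feigenbaum, 1990] to the selected candidate. On input $z$, choose a uniform $z'\in\mathbb F^\ell$, evaluate the candidate at $z+ez'$ for $d+1$ distinct nonzero values $e$, and interpolate at $e=0$. Each query is uniform, so the answer is $f_j(z)$ with probability at least $9/10$. Learn takes the plurality of $O(\ell w+n)$ runs, fixes the coins at random, and returns this circuit. It is correct on all inputs except with probability $2^{-2n-1}$. ∎

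**Proof of Theorem 2.**

*Part 1.* Let $B$ be an opponent in $G$. By fixing his best seed, we may assume that he is deterministic, so that his level $j$ is fixed. Let $B'$ be the opponent in $\Gamma$ who simulates $B$ and plays $b_t=\mathrm{open}_j(a_t)$ together with $m_t$.

Couple the two games by using the same seed for $A$. By Lemma 2, except with probability $2^{-k}$, either a check fails or $\hat b=b$. In both cases the utility in $G$ is at least the utility in $\Gamma$. Thus
$$u(A^+,B)\ge u(A,B')-2^{-k}.\tag{2}$$
This proves the statement about unrestricted opponents.

Now let $A$ and $B$ be efficient, and fix $c$. Consider the probability that $B$ plays $q=f_j\circ\Lambda$. If it is at most $n^{-c}$, then Lemma 2 gives $u(A^+,B)\ge1-n^{-c}-2^{-k}$.

Otherwise we can fix the seed of $A$ so that $q(e_0)=f_j(z_0)$ for more than an $n^{-c}$ fraction of points $z_0$. The map $z_0\mapsto q(e_0)$ has a polynomial-size circuit. Apply Fact 2, choose the correct machine, amplify it and fix its coins. This gives a polynomial-size circuit for $f_j$, so $B'$ has polynomial size at all such $n$. The guarantee of $A$ and (2) now give $u(A^+,B)\ge v-n^{-c}-2^{-k}$ for all large $n$ of this kind. Since $c$ was arbitrary, $A^+$ guarantees $v$.

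*Part 2.* Fix an integer $c\ge1$. We claim that for all $n$ beyond some $n_c$, there is a level $j(n,c)$ at which $E$ obtains at least $v-3n^{-c}$ against every shadow opponent of size at most $n^c$.

Suppose not. Then for infinitely many $n$, every level has an opponent of that size who holds $E$ below $v-3n^{-c}$. Combine these into one polynomial-size engine $\Phi$, which selects among them according to the level, and apply Theorem 1. Outcome 2 gives a circuit of size $\mathrm{poly}(n)=\mathrm{poly}(k)$ for formulas of length at most $k$. By assumption, this is possible for only finitely many $n$. For the remaining $n$, hard-wire an output satisfying outcome 1 into Play. This gives an efficient opponent who holds $E$ below $v-2n^{-c}$ infinitely often, which contradicts its guarantee.

Let $c(n)$ be the largest $c\le n$ with $n_c\le n$, and put $j(n)=j(n,c(n))$. Then $c(n)\to\infty$. Every efficient shadow opponent eventually has size at most $n^{c(n)}$, and the loss $3n^{-c(n)}$ is eventually below any inverse polynomial. ∎

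**Proof of Lemma 3.**

Let $\hat\sigma_t$ be the empirical distribution of the samples in round $t$. By Hoeffding's inequality, $|\hat\sigma_t(1)-\sigma_t(1)|\le1/R$ in all rounds, except with probability $2ne^{-2n}\le2^{-n}$.

Put $\theta=3/R$. The bettor chooses the allowed forecast $p_t(1)$ nearest to $(1-\theta)\hat\sigma_t(1)+\theta/2$. When the estimates are accurate, for both values of $x$,
$$p_t(x)\ge(1-\theta)\Big(\sigma_t(x)-\frac1R\Big)+\frac\theta2-\frac1{2R}\ge(1-\theta)\sigma_t(x).$$
Since $R\ge6n$, we have $(1-\theta)^n\ge1/2$, and so $K\ge2^{n-1-I}$. This reaches the winning threshold whenever $I\le n-n^\delta$. ∎

**Proof of Theorem 3.**

Part 1 follows from Example 2 and part 1 of Theorem 2.

For parts 2 and 3, let $\Phi$ be the bettor of Lemma 3, who obtains his samples by running $\sigma$ on the current history with fresh coins. He is efficient if $\sigma$ is efficient, and uniform if $\sigma$ is uniform. For a fixed level and fixed envelopes, the expectation of $I$ is the entropy of $(x_1,\dots,x_n)$ against a pure strategy. Hence $\mathbb EI\le H(\sigma)$. By Markov's inequality, at every level $j$,
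$$u_j^*(\sigma,\Phi)\le\frac{H(\sigma)}{n-n^\delta}+2^{-n}.\tag{3}$$
Apply Theorem 1 with the constant $c+1$.

*Part 2.* If outcome 2 were possible for all large $n$, then quantified Boolean formulas would have polynomial-size circuits, and PSPACE ⊆ P/poly. So for infinitely many $n$ there is an output satisfying outcome 1. Hard-wiring it into Play and using (3) gives (1). If PSPACE is hard at all lengths, outcome 2 is impossible for all large $n$.

*Part 3.* Let $\mu_n$ be the probability that Prepare reports outcome 2. Suppose $\mu_n\ge n^{-c-1}$ for all large $n$. Then $n^{c+2}$ independent runs produce such a report with high probability, and all their outputs are correct except with probability $n^{c+2}2^{-n}$. This decides quantified Boolean formulas in BPP, contrary to the assumption.

Therefore $\mu_n<n^{-c-1}$ infinitely often. The opponent runs Prepare before his first move. He follows Play if it reports outcome 1, and plays arbitrarily otherwise. At these lengths the utility exceeds the right side of (3) by at most $2n^{-c-1}+2^{-n}$, which gives (1).

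*Part 4.* In a polynomial game, the lexicographically first minimax move at any history is computable in polynomial space. If PSPACE ⊆ P/poly, it has polynomial-size circuits. If PSPACE = BPP, it is computable in polynomial time with error at most $2^{-n}$. Summing over the polynomially many moves bounds both the loss and the entropy by $2^{-\Omega(n)}$. ∎

**Proof of Corollary 1.**

We use the standard reduction [Schaefer, 1978] and check that it preserves strategies. Take one variable for each bit of a play of $G^{\mathrm{bet}}$, owned by the player who writes it. Append one variable, owned by player 2, for each gate of the referee's circuit. Form a polynomial-size CNF stating that the gate values are correct and that player 2 has won.

Build a chain of diamonds, one for each variable in order, with the two sides of a diamond representing the two values. Insert single vertices where necessary, so that the owner moves at each fork and player 1 moves at the last vertex. The last vertex points to one vertex for each clause. Each clause points to one vertex for each of its literals. Each literal points to the side of its diamond that makes it true.

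After the chain, player 1 selects a clause and player 2 selects a literal. If the literal is true, she is stuck. If it is false, she moves to the unvisited side of the diamond, and he is stuck.

Let player 1 choose uniformly at her forks and then select a false clause. By part 1 of Theorem 3, one exists with probability $1-2^{-n^{\Omega(1)}}$. Conversely, any efficient or uniform policy for her induces a policy of the same kind in $G^{\mathrm{bet}}$, of no greater entropy. An opponent who beats the induced policy also wins the Geography game, by entering the correct gate values and selecting a true literal. ∎

**Proof of Theorem 4.**

*(1) implies (2).* Replace the engine's seed by the output of the generator in Fact 3. Suppose this changed its utility against some efficient opponent by a non-negligible amount. Then simulating the game, and accepting with probability equal to the utility, would distinguish the generator's output from uniform.

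*(2) implies (3).* Take $\delta=1/2$ and apply (2) to the uniformly random policy, which guarantees 1 in $G^{\mathrm{bet}}$.

*(3) implies (1).* Let $E$ be an engine as in (3), with seed length $L\le n-n^\delta$. Suppose that one-way functions do not exist.

Fix a level of the shadow game. Let $\mathcal S_t$ be the set of seeds that produce the observed answers $x_1,\dots,x_t$ to the envelopes $a_1,\dots,a_t$. The envelopes are independent of the seed, so $\sigma_t(x_t)=|\mathcal S_t|/|\mathcal S_{t-1}|$. Since $\mathcal S_n$ contains the true seed, on every play
$$I=\log\frac{2^L}{|\mathcal S_n|}\le n-n^\delta.$$
With exact samples, the bettor of Lemma 3 would therefore lose with probability at most $2^{-n}$.

To obtain approximate samples, consider the efficient function
$$g_n(j,t,s,a_1,\dots,a_n)=(j,t,a_1,\dots,a_t,x_1,\dots,x_{t-1}),$$
where the $x_i$ are the answers of $E$ with seed $s$. Encode $j$ and $t$ by random bits so that each pair has probability at least $1/(4Jn)$. Take the inverter of Fact 4 with an inverse polynomial error
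$$\zeta\le\frac{n^{-c-1}}{4Jn^3R^2}.$$
For each sample, the bettor $\Phi$ inverts $g_n$ on the current history and runs $E$ on that history with the seed he obtains.

In the shadow betting game, the visible history does not depend on the forecasts. Each query to the inverter thus has exactly the distribution of the output of $g_n$ conditioned on $(j,t)$. At a length where the inverter works, the expected total variation distance between a sample and $\sigma_t$ is at most $4Jn\zeta$. There are $n^2R^2$ samples in all, so they can be coupled with exact samples except with probability $n^{-c-1}$. Hence, for infinitely many $n$ and every level $j$,
$$u_j^*(E,\Phi)\le2^{-n}+n^{-c-1}.$$

Apply Theorem 1 with the constant $c+1$. Hardness at all lengths excludes outcome 2 for large $n$. So an efficient opponent holds $E$ to at most $3n^{-c-1}<n^{-c}-n^{-c-1}$ infinitely often. This contradicts the assumption that $E$ guarantees $n^{-c}$. ∎
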